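\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{example}{\bf Example}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Short Proof of the Nash Equilibrium in the Bus-off Attack Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Shao, Song and Gupta model a bus-off attack as a game between an attacker and a linear-quadratic controller that transmits with probability $p$ in each slot. The attacker either uses i.i.d.\ waiting times or jams independently at a rate of at most $p$. The control cost is evaluated as though the node stayed connected. We give a short, self-contained proof of their main results. Each class of attacks has a dominant strategy, and the best response to it is linear. The optimal average cost is finite when $p(1-p)$ exceeds the critical arrival probability for Bernoulli losses. The proof consists of a coupling, a completion of squares and a trace estimate. It treats both attackers at once, needs no convergence theory for Riccati equations, and closes two gaps in the original argument.
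\end{abstract}

\section{Introduction}
A node on a controller area network (CAN) counts its transmission errors and disconnects when the count reaches a threshold. An adversary can force this by making its own frames collide with those of the node \cite{cho}. Tang, Shao, Song and Gupta \cite{tang} proposed random transmission times as a defense. Their main results, Theorems 1--3 of \cite{tang}, describe a Nash equilibrium of the resulting game and give a condition for finite average cost. This paper gives a simpler proof of all three. Our numbering and comments refer to the arXiv version of \cite{tang}.

\subsection{Related Works}
For independent packet losses, the critical arrival probability and the modified Riccati equation were studied by Sinopoli et al.\ \cite{sinopoli} and Schenato et al.\ \cite{schenato}. Markovian losses lead to coupled Riccati equations \cite{costa,mo,lun}. In a consensus setting, Xu, Mo and Xie \cite[Theorem 13]{xu} obtain a sufficient condition by comparing the smallest conditional arrival probability with the Bernoulli critical value. That comparison gives nothing against the closed-loop attacker considered here, because a delivery is never followed by another one. We need a comparison that uses the mean arrival rate.

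The only earlier proof of the three theorems that we know is the one in \cite{tang}. It inverts a matrix associated with the error counter, runs a dynamic program for each attacker, and then invokes the theory of \cite{sinopoli,schenato}. The first and last steps have gaps. The appendix applies a rank-one inversion formula to a matrix that in general has higher rank. It obtains $1+1/q$ for the mean number of messages until bus-off, where $q$ is the collision probability, and this cannot hold for all thresholds. Section VI identifies the closed-loop recursion with the modified Riccati recursion, but the two differ (Example \ref{ex:one}).

\subsection{Contributions of this paper}
The proof has three steps, and none relies on an outside theorem.
\begin{enumerate}
\item A monotone coupling replaces the matrix analysis of the error counter.
\item One identity gives the optimal controller for both attackers, the monotonicity of the value functions, and the average cost.
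\item A linear recursion for a trace, $s_{k+1}\le\lambda s_k+\text{const}$ with $\lambda<1$, replaces the theory of the modified Riccati equation. It applies to both attackers and to any number of inputs.
\end{enumerate}
The model, the bound on the collision probability and the finite-horizon gains are from \cite{tang}. Coupling \cite{lindvall}, Wald's identity \cite{wald} and completion of squares \cite{astrom} are classical. Pairing a cost matrix with a covariance matrix through the trace is also standard \cite{costa}. The step that we have not found elsewhere is Lemma \ref{lem:trace} and its use for correlated losses.

\subsection{Outline}
Sections \ref{sec:pf} and \ref{sec:model} state the results and specify the attacks. Sections \ref{sec:attack}, \ref{sec:finite} and \ref{sec:infinite} carry out the three steps. Section \ref{sec:ex} gives two examples that the proof does not use, and Section \ref{sec:end} concludes.

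\section{Problem Formulation}\label{sec:pf}
Write $|x|_X^2=x^\top Xx$. Inequalities between symmetric matrices refer to the semidefinite order. Fix $p\in(0,1)$ and put
\[
\rho=p(1-p).
\]
The bits $\alpha_t$ and $\beta_t$ indicate whether the transmitter and the attacker send in slot $t\ge0$. The $\alpha_t$ are i.i.d.\ Bernoulli$(p)$. From a given $x_0\in\mathbb R^n$, the plant evolves by
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+\theta_tBu_t+v_t,\qquad \theta_t=\alpha_t(1-\beta_t),
\end{equation}
where the $v_t$ are i.i.d.\ $\mathcal N(0,\Sigma_v)$. The noise, the transmitter and the attacker's randomization are independent.

A control strategy $\gamma_C\in\Gamma_C$ chooses $u_t$ as a measurable function of $I_t=(x_0,\dots,x_t,\alpha_0,\dots,\alpha_{t-1})$. Given $Q\ge0$ and $R>0$, let $\ell_t=|x_t|_Q^2+\theta_t|u_t|_R^2$. The controller minimizes
\[
J_C^N=\E\Big[|x_N|_Q^2+\sum_{t<N}\ell_t\Big]
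\]
or, over an infinite horizon,
\[
J_C^\infty=\limsup_{N\to\infty}\frac1N\,\E\sum_{t<N}\ell_t .
\]
As in \cite{tang}, these costs use \eqref{eq:plant} at all times, including after bus-off.

The attacker minimizes $J_A=\E\xi$, where $\xi$ is the time to bus-off. It chooses from a closed-loop class $\Gamma_A$ or an open-loop class $\Gamma_A'$. Section \ref{sec:model} defines $\xi$ and both classes. A pair of strategies is a Nash equilibrium if each minimizes its owner's cost against the other.

The critical arrival probability $\rho_{\min}$ is the infimum of those $r\in[0,1]$ for which some $H>0$ and $F$ satisfy
\begin{equation}\label{eq:crit}
(1-r)A^\top HA+r(A+BF)^\top H(A+BF)<H,
\end{equation}
with $\inf\emptyset=1$. This is the constant of \cite[Lemma 8]{tang}. The linear matrix inequality there is printed in filtering form, so $A$ and $B$ must be transposed for its dimensions to agree. A Schur complement then turns it into \eqref{eq:crit}, with $H=Y^{-1}$ and $F=Z^\top Y^{-1}$ in the notation of that lemma.

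\subsection{Main Results}
The first two results identify the dominant attacks.

\begin{theorem}\label{thm:closed}
For every $\gamma_C\in\Gamma_C$, the policy $\beta_t=\alpha_{t-1}$ is the unique minimizer of $J_A$ over $\Gamma_A$.
\end{theorem}

\begin{theorem}\label{thm:open}
For every $\gamma_C\in\Gamma_C$, independent jamming with probability $p$ is the unique minimizer of $J_A$ over $\Gamma_A'$.
\end{theorem}

Both are proved in Section \ref{sec:attack}. The third result gives the best response, in terms of matrices $K_k$ and $P_k$ defined in \eqref{eq:rec} below.

\begin{theorem}\label{thm:control}
Let $\gamma_A^*$ be the attack of Theorem \ref{thm:closed} or of Theorem \ref{thm:open}.
\begin{enumerate}
\item[(a)] For each $N$, the linear policy $u_t=K_{N-1-t}x_t$ minimizes $J_C^N(\cdot,\gamma_A^*)$ over $\Gamma_C$.
\item[(b)] If $p(1-p)>\rho_{\min}$, then $K_k$ and $P_k$ have limits $K_\infty$ and $P_\infty$. The policy $u_t=K_\infty x_t$ minimizes $J_C^\infty(\cdot,\gamma_A^*)$ over $\Gamma_C$, and its cost is $\tr(P_\infty\Sigma_v)<\infty$.
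\end{enumerate}
Hence, in each case, the stated policy and $\gamma_A^*$ form a Nash equilibrium.
\end{theorem}

Part (a) is proved in Section \ref{sec:finite} and part (b) in Section \ref{sec:infinite}. The controllability hypotheses of \cite[Theorem 3]{tang} are not needed.

\section{System Modeling under the Bus-off Attack}\label{sec:model}
\subsection{Transmission Policy}
We start the clock just after a message, so we set $\tau_0=-1$ and $\alpha_{-1}=1$. Let $\tau_1<\tau_2<\cdots$ be the slots $t\ge0$ with $\alpha_t=1$. The gaps $T_i=\tau_i-\tau_{i-1}$ are i.i.d., with $\mathbb P(T_i=j)=p(1-p)^{j-1}$ and mean $1/p$.

\subsection{Attack Policy}
A \emph{closed-loop} policy in $\Gamma_A$ is a probability distribution $(\iota_j)_{j\ge1}$, from which the attacker draws i.i.d.\ waiting times $W_i$. It sends in slot $\tau_{i-1}+W_i$ if $W_i\le T_i$, and otherwise abandons that attempt. The choice $\iota_1=1$ gives $\beta_t=\alpha_{t-1}$.

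An \emph{open-loop} policy in $\Gamma_A'$ is a number $p'\in[0,p]$. Under it the $\beta_t$ are i.i.d.\ Bernoulli$(p')$.

\subsection{Error Counter and Bus-off Event}
Let $C_i=\beta_{\tau_i}$ indicate a collision at message $i$. Given constants $e_-<0<e_+$ and $\bar e>0$, the counter starts from $S_0=0$ and obeys
\begin{equation}\label{eq:counter}
S_i=\begin{cases}\min(\bar e,S_{i-1}+e_+),&C_i=1,\\
\max(0,S_{i-1}+e_-),&C_i=0.\end{cases}
\end{equation}
Bus-off occurs at message $\nu=\inf\{i:S_i=\bar e\}$, after $\xi=T_1+\dots+T_\nu$ slots.

\section{Attacker's Dominant Strategy}\label{sec:attack}
\begin{pf}[Proof of Theorems \ref{thm:closed} and \ref{thm:open}]
In both classes the pairs $(T_i,C_i)$ are i.i.d.\ and do not depend on $\gamma_C$. The collision probability $q=\mathbb P(C_i=1)$ is
\[
q=\sum_{j\ge1}\iota_j\,p(1-p)^{j-1}\qquad\text{or}\qquad q=p'.
\]
Thus $q\le p$, with equality exactly for the two policies in the theorems. The event $\{\nu\ge i\}$ is determined by $C_1,\dots,C_{i-1}$, so it is independent of $T_i$. Therefore
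\[
\E\xi=\sum_{i\ge1}\E\big[T_i\mathbf 1_{\{\nu\ge i\}}\big]=\E\nu/p .
\]
In particular, it does not matter whether $J_A$ counts slots or messages.

The law of $\nu$ depends only on $q$. Realize it as the bus-off index $\nu_q$ for $C_i=\mathbf 1_{\{U_i\le q\}}$, using the same i.i.d.\ uniform variables $U_i$ on $[0,1]$ for every $q$. The update \eqref{eq:counter} is nondecreasing in $S_{i-1}$ and in $C_i$. Hence $\nu_p\le\nu_q$ on every sample path, which proves optimality.

For uniqueness, let $q<p$ and $h=\lceil\bar e/e_+\rceil$. Any $h$ consecutive collisions cause bus-off, so $\E\nu_p\le hp^{-h}<\infty$. With probability $(p-q)^h>0$, all of $U_1,\dots,U_h$ lie in $(q,p]$, and then $\nu_p\le h<\nu_q$. So $\E\nu_p<\E\nu_q$.
\end{pf}

\section{Optimal Control under Finite Horizon}\label{sec:finite}
Fix either dominant attack. Given $I_t$, the law of $(\alpha_t,\theta_t)$ depends only on $a=\alpha_{t-1}$. Write $\E_a$ for expectation over a pair $(\alpha,\theta)$ with this law. Then $\alpha$ is Bernoulli$(p)$, $\theta\le\alpha$, and
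\[
\pi(a):=\E_a\theta=\begin{cases}p(1-a)&\text{(closed loop)},\\ \rho&\text{(open loop)}.\end{cases}
\]
Both cases satisfy
\begin{equation}\label{eq:pi}
p\,\pi(1)+(1-p)\,\pi(0)=\rho,\qquad \pi(1)\le\rho .
\end{equation}
From here on the two attackers are treated together.

Let $k$ count the remaining steps. Starting from $Z_0(0)=Z_0(1)=Q$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
X_k&=Z_k(1),\\
P_k&=pZ_k(1)+(1-p)Z_k(0),\\
G_k&=R+B^\top X_kB,\\
M_k&=X_kBG_k^{-1}B^\top X_k,\\
K_k&=-G_k^{-1}B^\top X_kA,\\
Z_{k+1}(a)&=Q+A^\top\big(P_k-\pi(a)M_k\big)A,
\end{aligned}
\end{equation}
and put $V_k(x,a)=x^\top Z_k(a)x$. If $X_k\ge0$, then $G_k>0$, and expanding both sides gives
\begin{multline}\label{eq:square}
|u|_R^2+|y+Bu|_{X_k}^2-|y|_{X_k}^2\\
=|u+G_k^{-1}B^\top X_ky|_{G_k}^2-|y|_{M_k}^2 .
\end{multline}

\begin{lemma}\label{lem:bellman}
The recursion \eqref{eq:rec} is well defined, $0\le Z_k(a)\le Z_{k+1}(a)$, and for all $x,a,u$,
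\begin{multline}\label{eq:bellman}
|x|_Q^2+\E_a\big[\theta|u|_R^2+V_k(Ax+\theta Bu,\alpha)\big]\\
=V_{k+1}(x,a)+\pi(a)|u-K_kx|_{G_k}^2 .
\end{multline}
\end{lemma}
\begin{pf}
Suppose $V_k\ge0$, as holds for $k=0$, and put $y=Ax$. Since $\theta=1$ forces $\alpha=1$, the quantity in brackets equals
\[
V_k(y,\alpha)+\theta\big(|u|_R^2+|y+Bu|_{X_k}^2-|y|_{X_k}^2\big).
\]
Take expectations and apply \eqref{eq:square} to get \eqref{eq:bellman}. So $V_{k+1}(x,a)$ is the minimum over $u$ of the left side of \eqref{eq:bellman}. This gives $V_{k+1}\ge V_0\ge0$, and the induction continues. The minimum is monotone in $V_k$, so $V_1\ge V_0$ implies $V_{k+1}\ge V_k$ for all $k$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:control}(a)]
The noise $v_t$ is centered and independent of $(I_t,\alpha_t,\theta_t)$. Hence \eqref{eq:bellman} gives, for any control strategy,
\begin{multline}\label{eq:step}
\E\big[\ell_t+V_k(x_{t+1},\alpha_t)\mid I_t\big]=V_{k+1}(x_t,\alpha_{t-1})\\
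+\tr(P_k\Sigma_v)+\pi(\alpha_{t-1})|u_t-K_kx_t|_{G_k}^2 .
\end{multline}
The terminal cost is $V_0(x_N,\alpha_{N-1})$. Substitute \eqref{eq:step} into $J_C^N$ for $t=N-1,\dots,0$ in turn, with $k=N-1-t$. All terms are nonnegative, so no integrability assumption is needed. We obtain
\begin{equation}\label{eq:value}
J_C^N\ge V_N(x_0,1)+\sum_{k<N}\tr(P_k\Sigma_v),
\end{equation}
with equality when $u_t=K_{N-1-t}x_t$ for all $t$.
\end{pf}

\section{Optimal Control under Infinite Horizon}\label{sec:infinite}
It remains to bound $P_k$. The next lemma shows that it is enough to save a fraction $\rho$ of the cost on the range of $B$, up to a constant, while losing nothing in any other direction.

\begin{lemma}\label{lem:trace}
Let $\rho_{\min}<\rho<1$. Suppose that symmetric matrices $P_k$ and $D_k$ satisfy, for all $k\ge0$,
\begin{gather}
P_{k+1}=Q+A^\top D_kA,\qquad 0\le D_k\le P_k,\label{eq:h1}\\
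B^\top D_kB\le(1-\rho)B^\top P_kB+\rho R.\label{eq:h2}
\end{gather}
Then the sequence $(P_k)$ is bounded.
\end{lemma}
\begin{pf}
Choose $r<\rho$, $H$ and $F$ as in \eqref{eq:crit}. Take a basis of $\mathbb R^n$ that is orthonormal for $H$ and whose first $d$ vectors, $Bw_1,\dots,Bw_d$, span the range of $B$. The hypotheses are invariant under a change of state coordinates, so we may work in this basis. Then $H=I$ and the last $n-d$ rows of $B$ vanish. Put
\[
L=\operatorname{diag}\big(\sqrt{1-\rho}\,I_d,\;I_{n-d}\big).
\]
For $x\ne0$, write $Ax=(y,z)$ with $y\in\mathbb R^d$. The vector $(A+BF)x$ has the same second block $z$, so
\begin{align*}
|LAx|^2&=(1-\rho)|y|^2+|z|^2\\
&\le(1-r)|Ax|^2+r|(A+BF)x|^2<|x|^2 .
\end{align*}
Thus $\lambda:=\|LA\|^2<1$. A matrix and its transpose have the same operator norm, so $LAA^\top L\le\lambda I$. Equivalently, $AA^\top\le\lambda L^{-2}$.

Now compare diagonal entries. For $i>d$, \eqref{eq:h1} gives $(D_k)_{ii}\le(P_k)_{ii}$. For $i\le d$, evaluating \eqref{eq:h2} at $w_i$ gives
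\[
\frac{(D_k)_{ii}}{1-\rho}\le(P_k)_{ii}+\frac{\rho}{1-\rho}|w_i|_R^2 .
\]
Summing, $\tr(D_kL^{-2})\le\tr P_k+c$ with $c$ independent of $k$. Since $D_k\ge0$,
\[
\tr P_{k+1}=\tr Q+\tr(D_kAA^\top)\le\tr Q+\lambda(\tr P_k+c).
\]
So $\tr P_k$ is bounded above, and $P_k\ge0$ finishes the proof.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:control}(b)]
We check the hypotheses of Lemma \ref{lem:trace} for $D_k=P_k-\rho M_k$. By \eqref{eq:pi} and \eqref{eq:rec},
\begin{align*}
P_{k+1}&=Q+A^\top D_kA,\\
X_{k+1}-P_{k+1}&=(\rho-\pi(1))A^\top M_kA\ge0 .
\end{align*}
Since $X_0=P_0$ and $Z_k(0)\ge0$, it follows that $pX_k\le P_k\le X_k$ for all $k$.

Taking the minimizing $u$ in \eqref{eq:square} shows that $M_k\le X_k$. Hence $0\le\rho M_k\le pX_k\le P_k$, which gives \eqref{eq:h1}. Taking $y=Bw$ and $u=-w$ in \eqref{eq:square} shows that
\begin{equation}\label{eq:cancel}
B^\top M_kB\ge B^\top X_kB-R\ge B^\top P_kB-R,
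\end{equation}
which gives \eqref{eq:h2}. Therefore $(P_k)$ is bounded.

The matrices $Z_k(a)$ are nondecreasing in $k$ and at most $P_k/\min(p,1-p)$, so they converge. As $G_k\ge R>0$, every matrix in \eqref{eq:rec} converges, and \eqref{eq:step} holds with both $k$ and $k+1$ replaced by $\infty$. For $u_t=K_\infty x_t$, summing that identity over $t<N$ and using $V_\infty\ge0$ yields
\[
\E\sum_{t<N}\ell_t\le V_\infty(x_0,1)+N\tr(P_\infty\Sigma_v).
\]
So this policy has $J_C^\infty\le\tr(P_\infty\Sigma_v)$. For an arbitrary policy, \eqref{eq:value} gives
\[
\E\sum_{t\le N}\ell_t\ge J_C^N\ge\sum_{k<N}\tr(P_k\Sigma_v).
\]
Dividing by $N+1$ and letting $N\to\infty$ gives $J_C^\infty\ge\tr(P_\infty\Sigma_v)$.
\end{pf}

\section{Application to Scalar Plants}\label{sec:ex}
Two examples relate Theorem \ref{thm:control} to further statements in \cite{tang}. In both, $B=Q=R=1$ and $p=1/2$.

\begin{example}\label{ex:one}
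Let $A=1$, so that $\rho_{\min}=0$. For either attacker, the limit of \eqref{eq:rec} satisfies $X_\infty^2/(1+X_\infty)=4$, so $X_\infty=2+2\sqrt2$. In open loop $X_k=P_k$, and \eqref{eq:rec} is the modified Riccati recursion, with limit $P_\infty=2+2\sqrt2$. In closed loop $X_\infty=1+P_\infty$, so $P_\infty=1+2\sqrt2$. The two recursions therefore differ. The stationary closed-loop gain must be computed from \eqref{eq:rec}, and not from the modified Riccati equation as in \cite[Theorem 9]{tang}.
\end{example}

\begin{example}\label{ex:two}
Let $A^2=3/2$, so that $\rho_{\min}=1/3>\rho$. In closed loop, \eqref{eq:cancel} gives $M_k\ge X_k-1=\frac32P_{k-1}$ for $k\ge1$. Hence
\[
P_{k+1}-\tfrac34P_k\le1+\tfrac34\big(P_k-\tfrac34P_{k-1}\big).
\]
So $(P_k)$ is bounded, and the last paragraph of the preceding proof shows that the optimal average cost is finite. The inequality $\rho>1-1/A^2$ is treated as a necessary condition in \cite[Section VII]{tang}, although it is not part of Theorems 1--3 there. This example shows that it is not necessary against the closed-loop attacker.
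\end{example}

\section{Conclusion}\label{sec:end}
In both attack classes, the dominant strategy is the one that maximizes the collision probability, and a single completion of squares gives the linear best response. When $p(1-p)>\rho_{\min}$, the average cost is finite by a trace estimate. That estimate uses only the inequalities \eqref{eq:h1} and \eqref{eq:h2}, so the same threshold suffices whether the losses are independent or are correlated by the closed-loop attack.

\end{document}
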